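# Tight Communication Complexity of Local SGD for Every Noise Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the error of local SGD on smooth strongly convex functions separately for each distribution of the gradient noise. With $M$ nodes and condition number $\kappa$, the best known analyses assume finite variance and need $O(\kappa M)$ communication rounds to match minibatch SGD. We assume only that the noise has a mean. We show that $H$ local steps of size $\gamma$ add to the error at most a constant times $\gamma\,\mathbb E\|\xi_1+\dots+\xi_{\lceil\kappa H\rceil}\|$, where the $\xi_i$ are noise samples. Hence $O(\kappa M)$ rounds suffice for every noise law, and polynomially fewer suffice for rare or heavy-tailed noise. For tail index $p\in(1,2)$ the number is $\Theta(\kappa M^{p-1})$, without clipping. A matching lower bound holds for every noise law and every deterministic choice of synchronization times and of stepsizes up to $1/L$. The upper bound needs only a one-point condition at the minimizer in place of convexity and smoothness.

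## 1 Introduction

When a model is trained on many machines, exchanging parameters often takes longer than computing gradients. It is therefore useful to know how rarely the machines can communicate without losing accuracy. We study this question for the problem

$$\min_{x\in\mathbb R^d} f(x),$$

where each of $M$ nodes can draw unbiased estimates of $\nabla f$.

**Minibatch SGD.** The baseline method averages one stochastic gradient from each node at every step. On a strongly convex problem, its error after $T$ steps is proportional to that of the mean of $MT$ noise samples. It uses $T$ communication rounds.

**Local SGD.** In Algorithm 1 the nodes run SGD separately and average their iterates only $R$ times. We look for the smallest $R$ at which this is as accurate as minibatch SGD, up to a constant factor.

> **Algorithm 1** Local SGD
>
> **Input:** stepsizes $\gamma_0,\dots,\gamma_{T-1}$, synchronization times $0=t_0<t_1<\dots<t_R=T$, common starting point $x_0^m=x_0$.
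>
> **for** $t=0,\dots,T-1$ and $m=1,\dots,M$ **do**
>
> 1. Draw a stochastic gradient $g_t^m=\nabla f(x_t^m)+\xi_t^m$.
> 2. If $t+1\in\{t_1,\dots,t_R\}$, set $x_{t+1}^m=\frac1M\sum_{j=1}^M(x_t^j-\gamma_tg_t^j)$. Otherwise set $x_{t+1}^m=x_t^m-\gamma_tg_t^m$.

We write $\hat x_t=\frac1M\sum_m x_t^m$ and $H=\max_r(t_{r+1}-t_r)$. The minimizer is $x_*$, and $D$ is an upper bound on $\|x_0-x_*\|$.

## 2 Contributions

Let $f$ be $L$-smooth and $\mu$-strongly convex, and put $\kappa=L/\mu$. Improving on Stich [13], Khaled, Mishchenko and Richtárik [6] proved that for noise of variance at most $\sigma^2$ and a constant stepsize $\gamma\le 1/(4L)$,

$$\mathbb E\|\hat x_T-x_*\|^2\le(1-\gamma\mu)^TD^2+\frac{\gamma\sigma^2}{\mu M}+2\gamma^2\kappa H\sigma^2. \tag{1}$$

This gives $\tilde O(\kappa M)$ rounds. Woodworth et al. [15] refined the bound, and Spiridonoff, Olshevsky and Paschalidis [12] reached $O(\kappa M)$ rounds, allowing also a variance that grows with the gradient. To our knowledge this is still the best guarantee for Algorithm 1 in this setting. The lower bounds of [4, 15] use a constant stepsize and a noise law chosen for the construction. Related results treat heterogeneous data [10] and smooth one-point-convex functions [11].

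Heavy-tailed noise in local methods has been handled by clipping [2, 16], while unclipped SGD has been analyzed on one machine [3, 9]. Acceleration, large batches and outer optimizers can reduce communication further [5, 14, 17]. These change the method, whereas all our statements concern Algorithm 1 itself.

| Noise assumption | Unmodified method | Rounds | Tight for each noise law | Reference |
|---|---|---|---|---|
| bounded gradients | ✓ | $O(\sqrt{MT})$ for fixed $\kappa$ | ✗ | Stich, 2018 [13] |
| variance | ✓ | $\tilde O(\kappa M)$ | ✗ | Khaled et al., 2019 [6] |
| variance | ✓ | $O(\kappa M\log T)$ | ✗ | Woodworth et al., 2020 [15] |
| variance | ✓ | $O(\kappa M)$ | ✗ | Spiridonoff et al., 2021 [12] |
| fourth moment | ✗ | $\tilde O(\kappa M)$ | ✗ | Cheng and Glasgow, 2024 [2] |
| **mean only** | ✓ | **given by (8), always $O(\kappa M)$** | ✓ | **this work** |
| **tail index $p\in(1,2)$** | ✓ | $\Theta(\kappa M^{p-1})$ | ✓ | **this work** |

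*Table 1: Rounds after which the statistical term dominates the bound, for strongly convex $f$. Each work is read in its own error criterion.*

### 2.1 Setting and Contributions

**Assumption 1 (Sector condition).** For some $0<\mu<L$ and all $x$,

$$\langle\nabla f(x)-\mu(x-x_*),\;L(x-x_*)-\nabla f(x)\rangle\ge0.$$

This is the sector condition used by Lessard, Recht and Packard [8]. Every $L$-smooth $\mu$-strongly convex function satisfies it, by co-coercivity of the gradient of $f-\frac\mu2\|\cdot\|^2$. In one dimension it says that $f'(x)/(x-x_*)\in[\mu,L]$, so it implies neither convexity nor a Lipschitz gradient.

Order the pairs $(t,m)$ lexicographically, and let $\mathbb E_{t,m}$ denote expectation given everything drawn before $\xi_t^m$.

**Assumption 2 (Integrable noise).** Given this history, the law of $\xi_t^m$ belongs to a set $\mathcal P$ of mean-zero laws with $0<\sup_{P\in\mathcal P}\mathbb E_P\|\xi\|<\infty$.

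The setting of [6], with independent nodes, is the case where $\mathcal P$ consists of all mean-zero laws of variance at most $\sigma^2$. If $\mathcal P=\{P\}$, the noise is i.i.d., and $S_n$ denotes a sum of $n$ independent samples from $P$.

We measure the noise by the $K$-function of Klass [7]. Let

$$\omega(u)=\min\{u^2,u\},\qquad W(k)=\sup_{P\in\mathcal P}\mathbb E_P\,\omega(\|\xi\|/k).$$

For real $n>0$, let $K(n)$ be the unique solution $k$ of $W(k)=1/n$, and set $K(0)=0$. For i.i.d. noise, $K(n)$ equals $\mathbb E\|S_n\|$ up to absolute constants (Lemma 3). Since $\omega(u)\le u^p$ for $p\in[1,2]$,

$$\sup_{P\in\mathcal P}\mathbb E_P\|\xi\|^p\le\sigma^p\quad\Longrightarrow\quad K(n)\le\sigma n^{1/p}. \tag{2}$$

Our results are the following.

1. The last term of (1) can be replaced by $O(\gamma^2K(\kappa H)^2)$. By (2) this is never of larger order, and it can be polynomially smaller. The underlying bound needs only Assumptions 1 and 2 (Theorem 1).
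2. With tuned stepsizes, the bound is optimal for Algorithm 1 for each individual noise law and each moment of the error, whenever $\kappa\ge2$ and $T\ge\kappa M$ (Theorem 2).
3. The same argument gives a guarantee for weakly convex functions under infinite variance (Theorem 3).

## 3 Convergence Theory

The analysis in [6] bounds the variance of the local iterates, which may be infinite here. We use instead a potential that interpolates between the error of the average and the average of the errors. Let $\psi(x)=h(\|x\|)$ with $h$ convex and nondecreasing. For $X=(x^1,\dots,x^M)$ with mean $\hat x$, and for $\theta\in[0,1]$, define

$$\Phi_\theta(X)=(1-\theta)\,\psi(\hat x)+\frac\theta M\sum_{m=1}^M\psi(x^m).$$

**Lemma 1.** Let Assumption 1 hold with $x_*=0$, let $0\le\gamma\le1/L$, and put $y^m=x^m-\gamma\nabla f(x^m)$. Then

$$\Phi_\theta(Y)\le\Phi_{\theta'}\big((1-\gamma\mu)X\big),\qquad\theta'=\min\{1,\theta+\gamma L/2\}.$$

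We will let $\theta$ decrease to zero as the next synchronization approaches. Write $\Pi_t=\prod_{s=t}^{T-1}(1-\gamma_s\mu)$, with $\Pi_T=1$.

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $1/L\ge\gamma_0\ge\dots\ge\gamma_{T-1}=\gamma>0$. Take any $n\ge\sum_{t<T}\Pi_{t+1}(\gamma_t/\gamma)^3$ and put $\theta=\min\{1,\gamma L(H-1)/2\}$. Then almost surely

$$\|\hat x_T-x_*\|\le\Pi_0D+\frac{3\gamma}MK(Mn)+3\gamma K(\theta n)+N, \tag{3}$$

where

$$N=\frac1M\sum_{t,m}\gamma_t\Pi_{t+1}\big(\Delta_t^m-\mathbb E_{t,m}\Delta_t^m\big)$$

for adapted real random variables satisfying $|\Delta_t^m|\le\|\xi_t^m\|$. In particular, $\mathbb EN=0$.

For a random vector $Z$ we write $|Z|_q=(\mathbb E\|Z\|^q)^{1/q}$. The next two corollaries are under Assumptions 1 and 2. The first is the direct comparison with (1).

**Corollary 1.** If the variance is at most $\sigma^2$ and the stepsize is a constant $\gamma\le1/L$, then

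$$|\hat x_T-x_*|_2\le(1-\gamma\mu)^TD+4\sqrt{\frac{\gamma\sigma^2}{\mu M}}+3\gamma K\!\left(\frac{\kappa(H-1)}2\right). \tag{4}$$

Moreover, the weaker assumption on $f$ costs nothing in the constants of (1):

$$\mathbb E\|\hat x_T-x_*\|^2\le(1-\gamma\mu)^{2T}D^2+\frac{\gamma\sigma^2}{\mu M}+\frac12\gamma^2\kappa(H-1)\sigma^2. \tag{5}$$

For the tuned rate, define

$$\tau=T\min\Big\{1,\frac\kappa R\Big\}\qquad\text{and, for i.i.d. noise,}\qquad\mathcal E_q=\frac{|S_{MT}|_q}{\mu MT}+\frac{K(\tau)}{\mu T}.$$

**Corollary 2.** Use $R$ rounds of length at most $\lceil T/R\rceil$ and the stepsizes

$$\gamma_t=\frac3{\mu\big(3\kappa+(t-\lfloor T/2\rfloor)_+\big)}.$$

If the noise is i.i.d. with a finite moment of order $q\ge1$, then

$$|\hat x_T-x_*|_q\le e^{-T/(2\kappa)}D+C_q\,\mathcal E_q. \tag{6}$$

If instead all laws in $\mathcal P$ satisfy $\mathbb E\|\xi\|^p\le\sigma^p$ for some $p\in(1,2]$, then

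$$|\hat x_T-x_*|_p\le e^{-T/(2\kappa)}D+C_p\left(\frac\sigma{\mu(MT)^{1-1/p}}+\frac{K(\tau)}{\mu T}\right). \tag{7}$$

The constants depend only on $q$ and $p$, respectively.

These stepsizes use no information about the noise. By (2), the last term in (7) is dominated by the preceding one once $R\ge\kappa M^{p-1}$.

Our second theorem shows that there is no noise law for which (6) is loose, even if the schedule is designed for that law.

**Theorem 2.** Let $P$ be a mean-zero law on $\mathbb R^d$, not concentrated at $0$, with a finite moment of order $q\ge1$. Let $\kappa\ge2$, $T\ge\kappa M$ and $D>0$. Fix any deterministic stepsizes in $[0,1/L]$ and any deterministic synchronization times with $R$ rounds. Then there are an $L$-smooth $\mu$-strongly convex $f$ on $\mathbb R^{d+1}$ and a point $x_0$ with $\|x_0-x_*\|\le D$ such that, under i.i.d. noise $(\xi,0)$ with $\xi\sim P$,

$$|\hat x_T-x_*|_q\ge c\left(e^{-2T/\kappa}D+\min\{D,\mathcal E_q\}\right).$$

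Here $c>0$ is an absolute constant.

Consider the noise-dominated regime, in which $D\ge\mathcal E_q$ and $e^{-T/(2\kappa)}D$ is at most the first term of $\mathcal E_q$. By (6) and Theorem 2, the worst-case error of the best schedule is $\Theta(\mathcal E_q)$. Local SGD therefore matches minibatch SGD if and only if

$$K\big(T\min\{1,\kappa/R\}\big)=O\big(|S_{MT}|_q/M\big). \tag{8}$$

Condition (8) holds for every law when $R\ge\kappa M$, because $K(T/M)\le K(MT)/M\le72|S_{MT}|_q/M$ by (10) and Lemma 3 below.

We close with the weakly convex case. The expected function gap can be infinite, so, as in [3], we bound a fractional power of the gap at a random iterate.

**Theorem 3.** Let $f$ be convex and $L$-smooth with a minimizer $x_*$, and let Assumption 2 hold. Use a constant stepsize $\gamma\in[1/(LT),1/L]$ and put $\theta=\min\{1,\gamma L(H-1)\}$. Let $\tilde x$ be chosen uniformly among the $x_t^m$ with $t<T$. Then

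$$\Big(\mathbb E\sqrt{f(\tilde x)-f(x_*)}\Big)^2\le\frac{10}{\gamma T}\Big(D+\frac\gamma MK(MT)+\gamma K(\theta T)\Big)^2.$$

**Corollary 3.** Suppose in addition that $\mathbb E\|\xi\|^p\le\sigma^p$ on $\mathcal P$, with $p\in(1,2]$. Take $H\le\lceil T/R\rceil$ and $\gamma=DM/(\sigma(MT)^{1/p})$, which is admissible for large $T$. If

$$R\ge\frac{LD}\sigma\,M^{p-1}(MT)^{1-1/p},$$

then $\theta\le M^{1-p}$, and by (2) the bound of Theorem 3 is at most $90\,\sigma D/(MT)^{1-1/p}$.

For $p=2$ this is the count $M^{3/2}T^{1/2}$ of [6]. We do not claim a lower bound in the weakly convex case.

## 4 Examples

We evaluate (8) for three kinds of noise. The necessity statements refer to the noise-dominated regime of Theorem 2, with $M$ larger than a constant.

**Gaussian noise.** If the variance is $\sigma^2$, then $K(n)=\Theta(\sigma\sqrt n)$ for $n\ge1$. So $\Theta(\kappa M)$ rounds are necessary and sufficient.

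**Power tails.** Let $\xi$ be symmetric with $\Pr(\|\xi\|>u)=u^{-p}$ for $u\ge1$, where $1<p<2$. For $k\ge1$,

$$W(k)=\tfrac p{2-p}\,(k^{-p}-k^{-2})+\tfrac p{p-1}\,k^{-p}.$$

Thus $K(n)=\Theta(n^{1/p})$ for $n\ge1$, with constants depending on $p$. For $q=1$, condition (8) gives $R=\Theta(\kappa M^{p-1})$.

**Rare large gradients.** Let $\xi=\pm a$ with probability $\nu/2$ each, and $\xi=0$ otherwise. Then $K(n)=a\min\{\nu n,\sqrt{\nu n}\}$. With $\nu=1/T$ and $a=\sigma\sqrt T$ the variance is $\sigma^2$, so the assumptions of [6, 12, 15] hold. For $R\ge\kappa$ we get

$$\mathcal E_2^2=\Theta\!\left(\frac{\sigma^2}{\mu^2T}\Big(\frac1M+\frac{\kappa^2}{R^2}\Big)\right),$$

where variance-based bounds have $\kappa/R$ in place of $\kappa^2/R^2$. The number of rounds drops from $O(\kappa M)$ to $\Theta(\kappa\sqrt M)$. This gain occurs at finite horizons, since a fixed law of finite variance has $K(n)\sim\sigma\sqrt n$ as $n\to\infty$. The gain for power tails persists as $T\to\infty$.

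Finally, $\nu=1/\tau$ and $a=\sigma\tau^{1/p}$ give $\mathbb E|\xi|^p=\sigma^p$ and $K(\tau)=\sigma\tau^{1/p}$. Hence the count $\kappa M^{p-1}$ obtained from (7) is also tight over the class of laws with bounded $p$-th moment.

## References

[1] D. L. Burkholder. Distribution function inequalities for martingales. *Annals of Probability*, 1(1):19–42, 1973.

[2] Z. Cheng and M. Glasgow. Convergence of distributed adaptive optimization with local updates. arXiv:2409.13155, 2024.

[3] I. Fatkhullin, F. Hübler, and G. Lan. Can SGD handle heavy-tailed noise? arXiv:2508.04860, 2025.

[4] M. Glasgow, H. Yuan, and T. Ma. Sharp bounds for federated averaging (local SGD) and continuous perspective. *AISTATS*, 2022.

[5] A. Khaled, S. Kale, A. Douillard, C. Jin, R. Fergus, and M. Zaheer. Understanding outer optimizers in local SGD: learning rates, momentum, and acceleration. arXiv:2509.10439, 2025.

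[6] A. Khaled, K. Mishchenko, and P. Richtárik. Better communication complexity for local SGD. 2019.

[7] M. J. Klass. Precision bounds for the relative error in the approximation of $E|S_n|$ and extensions. *Annals of Probability*, 8(2):350–367, 1980.

[8] L. Lessard, B. Recht, and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM Journal on Optimization*, 26(1):57–95, 2016.

[9] Z. Liu. In-expectation convergence of stochastic gradient methods under heavy-tailed noise. arXiv:2606.00520, 2026.

[10] K. K. Patel, R. Islamov, S. U. Stich, A. Lucchi, E. Gorbunov, and L. Wang. What's in a smoothness constant? Tighter rates for local SGD with bounded second-order heterogeneity. arXiv:2607.14731, 2026.

[11] P. Sharma, R. Panda, and G. Joshi. Federated minimax optimization with client heterogeneity. arXiv:2302.04249, 2023.

[12] A. Spiridonoff, A. Olshevsky, and I. Ch. Paschalidis. Communication-efficient SGD: from local SGD to one-shot averaging. *NeurIPS*, 2021.

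[13] S. U. Stich. Local SGD converges fast and communicates little. arXiv:1805.09767, 2018.

[14] B. Woodworth, B. Bullins, O. Shamir, and N. Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. arXiv:2102.01583, 2021.

[15] B. Woodworth, K. K. Patel, S. U. Stich, Z. Dai, B. Bullins, H. B. McMahan, O. Shamir, and N. Srebro. Is local SGD better than minibatch SGD? arXiv:2002.07839, 2020.

[16] H. Yang, P. Qiu, and J. Liu. Taming fat-tailed ("heavier-tailed" with potentially infinite variance) noise in federated learning. *NeurIPS*, 2022.

[17] H. Yuan and T. Ma. Federated accelerated stochastic gradient descent. arXiv:2006.08950, 2020.

# Supplementary Material

## A Basic Facts and Notation

We translate coordinates so that $x_*=0$.

For $\lambda\ge1$ we have $\lambda\omega(u)\le\omega(\lambda u)\le\lambda^2\omega(u)$, and therefore

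$$\lambda W(k)\le W(k/\lambda)\le\lambda^2W(k). \tag{9}$$

By Assumption 2, $W$ is finite and positive. By (9) it is a continuous decreasing bijection of $(0,\infty)$, so $K$ is well defined and increasing. It also follows that

$$\sqrt\lambda\,K(n)\le K(\lambda n)\le\lambda K(n)\qquad(\lambda\ge1). \tag{10}$$

In particular, $kW(k)$ and $K(n)/n$ are nonincreasing.

For $b>0$ we use the pseudo-Huber function

$$\psi_b(x)=\sqrt{b^2+\|x\|^2}-b=\frac{\|x\|^2}{b+\sqrt{b^2+\|x\|^2}}.$$

It is convex, $1$-Lipschitz and $(1/b)$-smooth, and it is a concave function of $\|x\|^2$. Consequently

$$\|x\|-b\le\psi_b(x)\le\|x\|,\qquad\tfrac b3\,\omega(\|x\|/b)\le\psi_b(x)\le b\,\omega(\|x\|/b), \tag{11}$$

$$\lambda^2\psi_b(x)\le\psi_b(\lambda x)\le\lambda\psi_b(x)\qquad(0\le\lambda\le1). \tag{12}$$

Smoothness and the Lipschitz property give

$$\psi_b(x+v)-\psi_b(x)-\langle\nabla\psi_b(x),v\rangle\le\min\{\|v\|^2/(2b),\,2\|v\|\}\le2b\,\omega(\|v\|/b).$$

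So for fixed $x$, $\lambda>0$ and $\xi$ with law in $\mathcal P$,

$$\mathbb E\,\psi_b(x-\lambda\xi)\le\psi_b(x)+2b\,W(b/\lambda). \tag{13}$$

**Proposition 1 (Burkholder–Davis–Gundy, see [1]).** For each $q\ge1$ there is a constant $B_q$ such that every finite sequence of real martingale differences $d_i$ satisfies $|\sum_id_i|_q\le B_q\,|(\sum_id_i^2)^{1/2}|_q$.

## B Proof of Lemma 1

*Proof.* The potential $\Phi_\theta(X)$ is convex in $X$ and affine in $\theta$. By Jensen's inequality it is nondecreasing in $\theta$.

Define $u^m$ by $\nabla f(x^m)=\frac{L+\mu}2x^m-\frac{L-\mu}2u^m$. Assumption 1 becomes $\langle x^m-u^m,x^m+u^m\rangle\ge0$, that is, $\|u^m\|\le\|x^m\|$.

Let $\rho=1-\gamma\mu$ and $\eta=\gamma(L-\mu)/(2\rho)$. Since $\rho\ge(L-\mu)/L$, we have $0\le\eta\le\gamma L/2\le1/2$. Moreover $y^m=(1-\eta)\rho x^m+\eta\rho u^m$. Using convexity and then $\Phi_\theta(\rho U)\le\Phi_1(\rho U)\le\Phi_1(\rho X)$, we obtain

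$$\Phi_\theta(Y)\le(1-\eta)\Phi_\theta(\rho X)+\eta\,\Phi_1(\rho X)=\Phi_{(1-\eta)\theta+\eta}(\rho X).$$

The claim follows because $(1-\eta)\theta+\eta\le\theta'$. ∎

## C Two More Lemmas

**Lemma 2.** Let $\psi=\psi_b$ and $\gamma>0$. Let $Y$ be determined before the noise of step $t$ is drawn, and put $z^m=y^m-\gamma\xi_t^m$. Then

$$\Phi_\theta(Z)\le\Phi_\theta(Y)+2b\big[M\,W(Mb/\gamma)+\theta\,W(b/\gamma)\big]+\frac\gamma M\sum_m\big(\Delta_t^m-\mathbb E_{t,m}\Delta_t^m\big)$$

for adapted random variables with $|\Delta_t^m|\le\|\xi_t^m\|$.

*Proof.* We add the noise one node at a time. Let $Z_m=(z^1,\dots,z^m,y^{m+1},\dots,y^M)$ and

$$\Delta_t^m=\frac M\gamma\big(\Phi_\theta(Z_m)-\Phi_\theta(Z_{m-1})\big).$$

Passing from $Z_{m-1}$ to $Z_m$ moves one node by $-\gamma\xi_t^m$ and the mean by $-\gamma\xi_t^m/M$. Since $\psi_b$ is $1$-Lipschitz, $|\Delta_t^m|\le\|\xi_t^m\|$. The configuration $Z_{m-1}$ is determined before $\xi_t^m$ is drawn, so (13) gives

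$$\frac\gamma M\,\mathbb E_{t,m}\Delta_t^m\le2b(1-\theta)\,W(Mb/\gamma)+\frac{2b\theta}M\,W(b/\gamma).$$

Summing over $m$ proves the lemma. ∎

The next lemma collects standard facts on i.i.d. sums. For real variables, its last assertion is due to Klass [7], with better constants.

**Lemma 3.** Let $\mathcal P=\{P\}$, let $\xi_1,\dots,\xi_n$ be independent with law $P$, and put $Q=(\sum_i\|\xi_i\|^2)^{1/2}$. Let $h\ge0$ be convex and nondecreasing.

1. If $a_1,\dots,a_n\ge0$ have sum at least $a\ge0$, then $\mathbb Eh(\|\sum_ia_i\xi_i\|)\ge\mathbb Eh(a\|S_n\|/n)$.
2. $\mathbb Eh(\|S_n\|)\ge\mathbb Eh(Q/\sqrt{12})$.
3. If $nW(b)\le1$, then $\mathbb E\psi_b(S_n)\ge b\,nW(b)/72$.
4. $K(n)/72\le\mathbb E\|S_n\|\le3K(n)$.

*Proof.* (1) Shifting the weights cyclically does not change the law of the sum. Average over the $n$ shifts and apply Jensen's inequality.

(2) Let $\xi_i'$ be independent copies and $\varepsilon_i$ independent random signs. By convexity, symmetry and conditional Jensen,

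$$\mathbb Eh(\|S_n\|)\ge\mathbb Eh\Big(\tfrac12\Big\|\sum_i\varepsilon_i(\xi_i-\xi_i')\Big\|\Big)\ge\mathbb Eh(A/2),\qquad A=\Big\|\sum_i\varepsilon_i\xi_i\Big\|.$$

Averaging over the signs only, $\mathbb E_\varepsilon A^2=Q^2$ and $\mathbb E_\varepsilon A^4\le3Q^4$. Hölder's inequality then gives $\mathbb E_\varepsilon A\ge Q/\sqrt3$, and Jensen's inequality finishes the proof.

(3) By part 2, (12) and (11), we have $\mathbb E\psi_b(S_n)\ge\frac b{36}\mathbb E\,\omega(Q/b)$. Put $u_i=\|\xi_i\|/b$ and $A_i=(1+\sum_{j\ne i}u_j^2)^{1/2}$. Then $\max\{1,Q/b\}\le\max\{1,u_i\}A_i$, so

$$\omega(Q/b)=\sum_i\frac{u_i^2}{\max\{1,Q/b\}}\ge\sum_i\frac{\omega(u_i)}{A_i}.$$

The map $s\mapsto\sqrt{1+s}-1$ is subadditive, so (11) gives $A_i\le1+\sum_j\omega(u_j)$ and hence $\mathbb EA_i\le2$. As $A_i$ is independent of $u_i$, Jensen's inequality yields $\mathbb E\,\omega(Q/b)\ge nW(b)/2$.

(4) Take $b=K(n)$. The lower bound follows from part 3 and (11). Applying (13) $n$ times gives $\mathbb E\psi_b(S_n)\le2b$, and (11) gives the upper bound. ∎

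## D Proof of Theorem 1

*Proof.* Let $b_1=\gamma K(Mn)/M$, $b_2=\gamma K(\theta n)$, $b=b_1+b_2$ and $\psi=\psi_b$. For $t_r\le t<t_{r+1}$ define

$$\theta_t=\min\Big\{1,\frac L2\sum_{s=t+1}^{t_{r+1}-1}\gamma_s\Big\},\qquad\theta_t'=\min\{1,\theta_t+\gamma_tL/2\},\qquad V_t=\Phi_{\theta_t'}(X_t),$$

where $X_t=(x_t^m)_m$. Set $V_T=\psi(\hat x_T)$. Note that $V_0=\psi(x_0)\le D$.

Let $Z=(x_t^m-\gamma_tg_t^m)_m$. We claim that $V_{t+1}=\Phi_{\theta_t}(Z)$. If $t+1$ is a synchronization time, then $\theta_t=0$ and both sides equal $\psi(\hat x_{t+1})$. Otherwise $Z=X_{t+1}$ and $\theta_t=\theta_{t+1}'$.

Lemma 2, Lemma 1 and (12) now give

$$V_{t+1}\le(1-\gamma_t\mu)V_t+e_t+\frac{\gamma_t}M\sum_m\big(\Delta_t^m-\mathbb E_{t,m}\Delta_t^m\big), \tag{14}$$

where $e_t=2b[M\,W(Mb/\gamma_t)+\theta_tW(b/\gamma_t)]$.

The stepsizes are nonincreasing, so $\theta_t\le(\gamma_t/\gamma)\theta$. Together with (9), this gives

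$$e_t\le2b\,(\gamma_t/\gamma)^3\big[M\,W(Mb/\gamma)+\theta\,W(b/\gamma)\big].$$

Since $kW(k)$ is nonincreasing and $b\ge b_1,b_2$, the definition of $K$ yields

$$nM\,b\,W(Mb/\gamma)\le b_1,\qquad n\theta\,b\,W(b/\gamma)\le b_2. \tag{15}$$

The second inequality is trivial if $\theta=0$. Hence $\sum_t\Pi_{t+1}e_t\le2b$. Unrolling (14) gives $V_T\le\Pi_0D+2b+N$. Finally, $\|\hat x_T\|\le V_T+b$ by (11). ∎

*Proof of Corollary 1.* Take $n=1/(\gamma\mu)$, so that $\theta n\le\kappa(H-1)/2$. By (2), the second term of (3) is at most $3\sqrt{\gamma\sigma^2/(\mu M)}$. The increments of $N$ are orthogonal, so $\mathbb EN^2\le\gamma\sigma^2/(\mu M)$. This proves (4).

For (5), define $V_t$ with $\psi=\|\cdot\|^2$. Lemma 1 then contributes the factor $(1-\gamma\mu)^2$. By orthogonality, the noise of step $t$ raises the expected potential by at most $\gamma^2\sigma^2(1/M+\theta_t)$. Unroll this recursion, using $\theta_t\le\gamma L(H-1)/2$ and $\sum_{j\ge0}(1-\gamma\mu)^{2j}\le1/(\gamma\mu)$. ∎

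*Proof of Corollary 2.* Write $\gamma_t=3/(\mu s_t)$. Since $s_{t-1}\ge s_t-1$, Bernoulli's inequality gives

$$1-\gamma_t\mu\le(1-1/s_t)^3\le(s_{t-1}/s_t)^3\qquad(t\ge1).$$

Thus $\Pi_{t+1}\le(\gamma/\gamma_t)^3$, so we may take $n=T$, and also $\gamma_t\Pi_{t+1}\le\gamma$. From $s_{T-1}\ge T/2$ we get $\gamma\le6/(\mu T)$, and from $H-1\le T/R$ we then get $\theta T\le3\tau$. At least $T/2$ stepsizes equal $1/L$, so $\Pi_0\le e^{-T/(2\kappa)}$. By (3) and (10),

$$|\hat x_T|_q\le e^{-T/(2\kappa)}D+\frac{18K(MT)}{\mu MT}+\frac{54K(\tau)}{\mu T}+|N|_q.$$

Let $d_t^m=\Delta_t^m-\mathbb E_{t,m}\Delta_t^m$. Proposition 1 gives

$$|N|_q\le\frac{6B_q}{\mu MT}\,|\Sigma|_q,\qquad\Sigma=\Big(\sum_{t,m}(d_t^m)^2\Big)^{1/2}.$$

For i.i.d. noise, let $Q=(\sum_{t,m}\|\xi_t^m\|^2)^{1/2}$. Then $\Sigma\le Q+\sqrt{MT}\,\mathbb E\|\xi\|\le Q+\mathbb EQ$, where the last step is Cauchy–Schwarz. Lemma 3 gives $|\Sigma|_q\le2\sqrt{12}\,|S_{MT}|_q$ and $K(MT)\le72|S_{MT}|_q$. This proves (6).

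For (7), take $q=p\le2$. Then $\mathbb E\Sigma^p\le\sum_{t,m}\mathbb E|d_t^m|^p\le MT(2\sigma)^p$, and $K(MT)$ is bounded by (2). ∎

## E Proof of Theorem 2

As in [4, 15], we exploit the bias that noise creates in local iterates on a non-quadratic function. Our function differs from theirs: it turns the spread of the iterates, measured by $\psi_b$, into a drift along an extra coordinate.

*Proof.* It suffices to give an instance for each term of the bound and then take the worst of them. Below, $c$ denotes positive absolute constants. The *mass* of a set of steps is the sum of their stepsizes.

**Step 1: the quadratic instance.** For $f=\frac\mu2\|x\|^2$,

$$\hat x_T=\Pi_0x_0-\frac1M\sum_{t,m}\gamma_t\Pi_{t+1}\,(\xi_t^m,0). \tag{16}$$

If $\|x_0\|=D$, then $\mathbb E\|\hat x_T\|\ge\Pi_0D\ge e^{-2T/\kappa}D$, since $\gamma_t\mu\le1/\kappa\le1/2$. If the total mass is below $1/(4\mu)$, then $\Pi_0\ge3/4$ and the theorem follows.

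Otherwise, let $\mathcal T=\{t_*,\dots,T-1\}$ be the shortest final segment of mass at least $1/(4\mu)$. Its mass is at most $3/(4\mu)$, so

$$\Pi_t\ge1/4\qquad(t\ge t_*). \tag{17}$$

From now on $x_0=0$. The noise weights in (16) sum to at least $1/(16\mu)$, so Lemma 3(1) gives $|\hat x_T|_q\ge|S_{MT}|_q/(16\mu MT)$.

It remains to find an instance with

$$\mathbb E\|\hat x_T\|\ge c\,\frac{K(\tau)}{\mu T}. \tag{18}$$

Put $\bar R=\max\{R,\kappa\}\le T$ and $\delta=1/(64\mu\bar R)$. Then $\tau=\kappa T/\bar R$, and $\mathcal T$ has mass at least $16\bar R\delta$. Call a step $t\in\mathcal T$ *long* if $\gamma_t>\delta$.

**Step 2: the case where long steps have mass at least $\bar R\delta$.** Choose $\lceil\bar R\rceil$ long steps, or all of them if there are fewer. This gives $j\le2\bar R$ steps of mass at least $1/(64\mu)$. In (16), discard the noise of all other steps by conditional Jensen. By (17), Lemma 3(1), Lemma 3(4) and (10),

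$$\mathbb E\|\hat x_T\|\ge\frac1{256\mu}\cdot\frac{\mathbb E\|S_{Mj}\|}{Mj}\ge\frac c\mu\cdot\frac{K(M\bar R)}{M\bar R}.$$

Let $\lambda=\tau/(M\bar R)=\kappa T/(M\bar R^2)$. By (10), $K(\tau)\le\max\{\lambda,\sqrt\lambda\}K(M\bar R)$. Both $\lambda$ and $\sqrt\lambda$ are at most $T/(M\bar R)$, the first because $\kappa\le\bar R$ and the second because $\kappa M\le T$. This proves (18) in this case.

**Step 3: blocks.** In the remaining case there are fewer than $\bar R$ long steps. Delete them from $\mathcal T$ and cut the rest at the synchronization times. This leaves at most $2\bar R$ runs of consecutive steps, each inside one round, with total mass at least $15\bar R\delta$.

Scan each run from left to right, cutting off a piece whenever its mass reaches $\delta$. Every piece has mass in $[\delta,2\delta)$. Pair consecutive pieces into disjoint *blocks* $(I,J)$, with $I$ before $J$. Each run leaves less than $3\delta$ unused, so the blocks have total mass at least $9\bar R\delta$, and there are more than $2\bar R$ of them.

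Fewer than $\bar R$ blocks have $|I|>T/\bar R$. We keep the others. There are at least $\bar R$ of them, and each satisfies

$$|I|\le n:=\lfloor T/\bar R\rfloor,\qquad\sum_{t\in I\cup J}\gamma_tL\le4\delta L\le\frac1{16}. \tag{19}$$

**Step 4: the non-quadratic instance.** Set $b=\delta K(\kappa n)/(4n)$ and $\psi=\psi_b$. Since $K(s)/s$ is nonincreasing, $b\ge K(\tau)/(256\mu T)$. So it suffices to prove $\mathbb E\|\hat x_T\|\ge cb$.

Write $x=(y,z)\in\mathbb R^d\times\mathbb R$, let $\ell=L-\mu\ge L/2$, and define

$$\mathcal C=\big\{(y,z):z\le-\sqrt{b^2+\|y\|^2}\big\},\qquad F(x)=\max_{w\in\mathcal C}\big\{\langle w,x\rangle-\tfrac12\|w\|^2\big\},$$

$$f(x)=\frac\mu2\|x\|^2+\ell\,\big(F(x)+bz\big).$$

The set $\mathcal C$ is closed and convex. The function $F$ is convex, and its gradient is the projection onto $\mathcal C$, which is $1$-Lipschitz. Hence $f$ is $L$-smooth and $\mu$-strongly convex. The projection of $0$ is $(0,-b)$, so $x_*=0$.

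If $z\ge0$, the projection of $(y,z)$ is a boundary point $(v,-\phi)$ with $\phi=\sqrt{b^2+\|v\|^2}$. The difference $(y-v,z+\phi)$ is parallel to the normal $(v/\phi,1)$, so $y=(2+z/\phi)v$. As $\phi\ge\max\{b,\|v\|\}$, we get $\|v\|\le\|y\|\le3\|v\|+(z-b)_+$. Using (12) and the Lipschitz property of $\psi$, we conclude that

$$\nabla f(y,z)=\big(\mu y+\ell v,\;\mu z-\ell\psi(v)\big),\qquad\psi(y)\le9\psi(v)+(z-b)_+. \tag{20}$$

By induction, all iterates have $z\ge0$. They are integrable because $\nabla f$ is Lipschitz.

We follow node 1 and drop its superscript. The nodes are exchangeable, so averaging does not change $\mathbb Ez_t$, and

$$\mathbb Ez_{t+1}=(1-\gamma_t\mu)\,\mathbb Ez_t+\gamma_t\ell\,\mathbb E\psi(v_t).$$

By (17),

$$\mathbb Ez_T\ge\tfrac14\mathbb Ez_s\quad(s\in\mathcal T),\qquad\mathbb Ez_T\ge\tfrac14\sum_{t\in\mathcal T}\gamma_t\ell\,\mathbb E\psi(v_t). \tag{21}$$

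Since $\mathbb E\|\hat x_T\|\ge\mathbb Ez_T$, we may assume that $\mathbb Ez_T\le b/8$. Markov's inequality then gives $\Pr(z_s\le b)\ge1/2$ for every $s\in\mathcal T$.

**Step 5: the contribution of one block.** Fix a kept block, let $s=\min I$, and put

$$G=\sum_{t\in I\cup J}\gamma_t\ell\,\psi(v_t),\qquad B=\sum_{t\in I\cup J}\gamma_tL\,\psi(y_t).$$

No averaging occurs between the iterates indexed by the block. On the event $\{z_s\le b\}$ we therefore have $(z_t-b)_+\le G$ for all $t\in I\cup J$. By (19) and (20), on this event

$$B\le18G+G/16\le19G. \tag{22}$$

For $t\in J$ let $U_t=\sum_{j=s}^{t-1}\gamma_j\xi_j$. The update rule gives

$$y_s-U_t=y_t+\sum_{j=s}^{t-1}\gamma_j(\mu y_j+\ell v_j),\qquad\|\mu y_j+\ell v_j\|\le L\|y_j\|.$$

The weights $1/2$ and $\gamma_jL/2$ sum to at most one, and $\psi(0)=0$. Convexity thus gives $\psi((y_s-U_t)/2)\le\frac12\psi(y_t)+\frac12B$. Multiplying by $\gamma_tL$, summing over $J$ and using (19), we obtain

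$$\sum_{t\in J}\gamma_tL\,\psi\big((y_s-U_t)/2\big)\le B. \tag{23}$$

The vector $U_t$ is independent of $(y_s,z_s)$. Let $U_t'$ be an independent copy of it. For any fixed $y$,

$$\mathbb E\psi\Big(\frac{y-U_t}2\Big)\ge\mathbb E\psi\Big(\frac{U_t-U_t'}4\Big)\ge\mathbb E\psi\Big(\frac14\sum_{j\in I}\gamma_j\xi_j\Big)\ge\mathbb E\psi\Big(\frac\delta{4n}S_n\Big).$$

The first step uses that $\psi$ is convex and even. The second is conditional Jensen. The third is Lemma 3(1), with the weights padded by zeros. By the choice of $b$ and Lemma 3(3), which applies because $nW(K(\kappa n))=1/\kappa$,

$$\mathbb E\psi_b\Big(\frac\delta{4n}S_n\Big)=\frac\delta{4n}\,\mathbb E\psi_{K(\kappa n)}(S_n)\ge\frac b{72\kappa}.$$

Now take expectations of (22) and (23) over the event $\{z_s\le b\}$. Since $J$ has mass at least $\delta$ and $G\ge0$,

$$19\,\mathbb EG\ge\frac12\cdot\delta L\cdot\frac b{72\kappa}=\frac{\mu\delta b}{144}.$$

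There are at least $\bar R$ disjoint kept blocks, and $\bar R\mu\delta=1/64$. Summing over them in (21) gives $\mathbb Ez_T\ge cb$, which proves (18). ∎

## F Proof of Theorem 3

*Proof.* Assume $f(x_*)=0$. Let $b_1=\gamma K(MT)/M$, $b_2=\gamma K(\theta T)$ and $b=D+b_1+b_2$. Put $\psi=\psi_b$ and $\phi=\psi+b$.

Smoothness and convexity give $f(x)+\|\nabla f(x)\|^2/(2L)\le\langle\nabla f(x),x\rangle$. Hence $u=x-\nabla f(x)/L$ satisfies $\|u\|^2\le\|x\|^2-2f(x)/L$. By concavity of the square root,

$$\psi(u)\le\psi(x)-\frac{f(x)}{L\phi(x)}.$$

A gradient step is $y=(1-\gamma L)x+\gamma Lu$, so it does not increase $\psi$. The convexity argument of Lemma 1 gives, for every $\alpha\in[0,1]$,

$$\Phi_\alpha(Y)\le\Phi_{\min\{1,\alpha+\gamma L\}}(X)-\frac\gamma M\sum_m\frac{f(x^m)}{\phi(x^m)}.$$

Define $\theta_t$, $\theta_t'$ and $V_t$ as in Section D, with $L$ in place of $L/2$. Then $\theta_t\le\theta$. By Lemma 2 and (15) with $n=T$, for every $t\le T$,

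$$\mathbb EV_t+\frac\gamma M\sum_{s<t}\sum_m\mathbb E\frac{f(x_s^m)}{\phi(x_s^m)}\le D+2b_1+2b_2\le2b.$$

Taking $t=T$ gives $\mathbb E[f(\tilde x)/\phi(\tilde x)]\le2b/(\gamma T)$. Taking $t=t_r$ gives $\mathbb E\psi(\hat x_{t_r})\le2b$.

Each local iterate is reached from some $\hat x_{t_r}$ in at most $H-1$ local steps, and $H-1\le\theta T$ because $\gamma LT\ge1$. By (13), each step raises $\mathbb E\psi$ by at most $2bW(b/\gamma)$. So (15) gives $\mathbb E\psi(x_t^m)\le2b+2b_2\le4b$, and therefore $\mathbb E\phi(\tilde x)\le5b$. By Cauchy–Schwarz,

$$\Big(\mathbb E\sqrt{f(\tilde x)}\Big)^2\le\mathbb E\frac{f(\tilde x)}{\phi(\tilde x)}\cdot\mathbb E\phi(\tilde x)\le\frac{10b^2}{\gamma T}.\qquad∎$$
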